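# The best accuracy in probability of a scalar volatility estimator over all stopping time grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gobet and Stazhynski proved a lower bound, at rate $\sqrt N$, on the limit variance of the Gaussian contrast estimator of a scalar diffusion parameter. It applies to stopping time grids satisfying standard sufficient conditions for a central limit theorem. We find what the same estimator can achieve when the only constraint is a budget of $N$ observations, the grid being allowed to depend on the true parameter. We assume that the parameter acts on the diffusion matrix, to first order, through a non-vanishing regular scalar factor. In dimension one this is only a non-degeneracy and regularity condition. Then the largest probability of an error below $\exp(-xN^{1/3})$ converges to $\exp(-\kappa_d x^{3/2})$. The constant is explicit and depends only on the dimension; $\kappa_1=\frac29\sqrt{2\pi/e}$. The same law holds in dimension one for realized variance and for Riemann sums of non-degenerate Itô integrals.

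**MSC subject classifications:** 62M05, 62F12, 60G40, 60H05, 93E20.

**Keywords and phrases:** observation at stopping times, discretization error, rate in probability, square root boundary, singular control.

## 1. Introduction

**Statement of the problem.** Consider a $d$-dimensional process
$$S_t=S_0+\int_0^t b_s\,\mathrm ds+\int_0^t\sigma(s,S_s,\xi^\star)\,\mathrm dB_s,\qquad t\in[0,T],\tag{1.1}$$
with a scalar parameter $\xi^\star$, recorded at $N$ stopping times. Gobet and Stazhynski [10] estimate $\xi^\star$ by the minimizer $\xi^N$ of a Gaussian contrast and ask which grid makes this estimator most accurate. Their Theorem 3.5 gives a sharp lower bound on its limit variance at the square root rate. That theorem assumes, among other things, that the renormalized brackets of the leading error term converge.

A bound on the bracket of a martingale does not prevent its terminal value from being very small with high probability, and a stopping rule can react to the error accumulated so far. We therefore ask how small $|\xi^N-\xi^\star|$ can be made, with a given probability, when all grids of $N$ stopping times compete.

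**Literature background.** The bound in [10] comes from the theory of optimal discretization of stochastic integrals. Geiss and Geiss [7] showed, for Brownian and geometric Brownian motion, that stopping times do not improve the $L^2$ rate $N^{-1/2}$. Fukasawa found sharp bounds on the asymptotic conditional variance [5] and on the expected quadratic variation of the error [6]. Gobet and Landon [8] proved an almost sure bound on the quadratic variation in any dimension, later extended in [9]. A criterion involving the first two moments is optimized in [3]. All these results live at the scale $N^{-1/2}$. We know of no earlier result on the best rate in probability over unrestricted grids.

Controlled martingales can concentrate abnormally at a terminal time: see McNamara [13] and Gurel-Gurevich, Peres and Zeitouni [11]. There the variance is confined to a fixed range, and the effect is a change of polynomial exponent. We share with [11] the idea of counting the scales that must be survived as the horizon approaches.

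Three other ingredients are classical. They are the Ornstein–Uhlenbeck treatment of square root boundaries, due to Breiman [2], smooth fit in singular control (see [12]), and the quartic corrector used for small fixed costs (see [1], and the related quartic identities in [6, 8]).

**Our contributions.** We assume that the derivative of $\sigma\sigma^{\mathsf T}$ in the parameter is a non-vanishing, regular scalar multiple of $\sigma\sigma^{\mathsf T}$.

- We construct grids along which the error is at most $\exp(-xN^{1/3})$ with probability tending to $\exp(-\kappa_dx^{3/2})$. They belong to the general class of grids in [10]. Hence the additional convergence conditions in [10, Theorem 3.5] cannot be removed.
- We prove that no sequence of grids does better. This identifies the exponent $1/3$, the limit law and its constant.
- We obtain the same law for a general class of additive errors. In dimension one it includes the error of realized variance, and the discrete hedging error for a smooth delta with non-vanishing gamma.

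Like the optimal grids of [10], ours use $\xi^\star$ and continuous monitoring. The results therefore describe what sampling can do for a fixed estimator; they are not information bounds. In the hedging interpretation there is no unknown parameter. We do not treat vector parameters or, when $d\ge2$, parameters that change the shape of the diffusion matrix.

**Outline of the paper.** Section 2 gives the assumptions. Section 3 states the results and describes the optimal grids. Section 4 contains the proofs, which use three lemmas from Appendix A.

## 2. The model

Let $B$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The parameter set $\Xi$ is a compact interval with $\xi^\star$ in its interior. Write $c_t(\xi)=\sigma\sigma^{\mathsf T}(t,S_t,\xi)$ and $\sigma_t=\sigma(t,S_t,\xi^\star)$. We keep the standing assumptions of [10].

**($\mathbf H_S$):** The function $\sigma$ is of class $\mathcal C^{1,2,2}$. Almost surely, $c_t(\xi)$ is invertible for all $(t,\xi)$. The drift $b$ is adapted, with paths that are Hölder of some order $\eta_b>0$.

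**($\mathbf H_\xi$):** Almost surely, no $\xi\ne\xi^\star$ satisfies $c_\cdot(\xi)=c_\cdot(\xi^\star)$ on $[0,T]$.

### 2.1. Random observation grids

An *$N$-grid* is a family of stopping times $0=\tau_0\le\dots\le\tau_N=T$ with $\tau_{i-1}<\tau_i$ on $\{\tau_{i-1}<T\}$. It may thus use fewer than $N$ intervals. Let $\mathbb T_N$ be the set of $N$-grids, and put
$$\varphi(t)=\max\{\tau_i:\tau_i\le t\},\qquad r_i=T-\tau_i.$$

Call a sequence of $N$-grids *$\rho$-admissible* if
$$\sup_N N^{1/(2\rho)}\sup_{t\le T}|S_t-S_{\varphi(t)}|<\infty\quad\text{a.s.}$$
For $1\le\rho<(1+2\eta_b)\wedge4/3$, such a sequence satisfies assumption ($\mathbf H_{\mathcal T}$) of [10], with $\varepsilon_N=N^{-1/(2\rho)}$ and exponent $\rho$. The paths of $S$ are Hölder of every order below $1/2$. So a mesh $O(N^{-1+\gamma})$ with $1-\gamma>1/\rho$ implies $\rho$-admissibility.

### 2.2. Sequence of estimators

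Fix a continuous positive weight $\omega_t=\omega(t,S_t)$. As in [10], $\xi^N$ is a measurable choice of minimizer over $\Xi$ of
$$\mathbb U(\xi)=\sum_{i=1}^N\omega_{\tau_{i-1}}\Big[(\tau_i-\tau_{i-1})\log\det c_{\tau_{i-1}}(\xi)+(S_{\tau_i}-S_{\tau_{i-1}})^{\mathsf T}c^{-1}_{\tau_{i-1}}(\xi)(S_{\tau_i}-S_{\tau_{i-1}})\Big].$$
Our structural assumption is the following.

**($\mathbf H_\ell$):** Almost surely, $\partial_\xi c_t(\xi^\star)=\ell_t\,c_t(\xi^\star)$ for all $t\in[0,T]$, where $\ell_t$ is a non-zero scalar. The paths of $\omega\ell$ are Hölder of every order below $1/2$.

The proportionality is automatic when $d=1$. In any dimension it holds for $c_t(\xi)=\lambda(t,S_t,\xi)\,c^0(t,S_t)$ with $\lambda$ scalar. The Hölder condition holds if $\omega$ and $\partial_\xi\sigma$ are locally Lipschitz.

### 2.3. Additive errors

Let $(\mathcal E_{s,t})_{0\le s\le t\le T}$ be a continuous real random field, with $\mathcal E_{s,t}$ measurable for $\mathcal F_t$. To a grid we associate the continuous process
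$$Z_t=\sum_{i=1}^N\mathcal E_{\tau_{i-1}\wedge t,\,\tau_i\wedge t}.$$

**($\mathbf H_{\mathcal E}$):**

1. There is an adapted process $a$, a.s. nowhere zero, with the following property. For each $\iota\in(0,1/2)$ there is an a.s. finite $K$ such that, for all $s\le t$,
$$|a_t-a_s|\le K(t-s)^{1/2-\iota},\qquad|\mathcal E_{s,T}-\mathcal E_{s,t}|\le K(T-t)^{1/2-\iota},$$
$$\big|\mathcal E_{s,t}-a_s\big(|B_t-B_s|^2-d(t-s)\big)\big|\le K(t-s)^{3/2-\iota}.\tag{2.1}$$
2. If $h_n\downarrow0$, and if $s_n\in[0,T-h_n]$ and $z_n\in\mathbb R$ are $\mathcal F_{T-h_n}$-measurable, then $\mathbb P(|\mathcal E_{s_n,T}-z_n|\le h_n^{3/2})\to0$.

The second condition prevents one long final interval from producing a prescribed value.

## 3. Main results

Let $\chi$ have the chi-square law with $d$ degrees of freedom, and let $f_d$ be its density. Define
$$\kappa_d=\frac{4\pi\,d\,f_d(d)}{\sqrt{27(d+2)}}.$$
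In particular $\kappa_1=\frac29\sqrt{2\pi/e}\approx0.338$.

### 3.1. Optimal accuracy of the estimator

**Theorem 3.1.** *Assume ($\mathbf H_S$), ($\mathbf H_\xi$) and ($\mathbf H_\ell$). For every $x>0$,*
$$\lim_{N\to\infty}\ \sup_{\mathbb T_N}\ \mathbb P\big(|\xi^N-\xi^\star|\le e^{-xN^{1/3}}\big)=\exp(-\kappa_dx^{3/2}).$$
*For every $x>0$ and $\rho>1$, the limit is attained along a $\rho$-admissible sequence of grids.*

**Corollary 3.2.** *Under the same assumptions, let $(l_N)$ be a positive sequence. There are $N$-grids for which $e^{l_N}(\xi^N-\xi^\star)$ is tight if and only if $l_N=o(N^{1/3})$. In that case, for any $\rho>1$, one can obtain $e^{l_N}(\xi^N-\xi^\star)\to0$ in probability with $\rho$-admissible grids.*

In particular, $\sqrt N(\xi^N-\xi^\star)$ can tend to zero under ($\mathbf H_{\mathcal T}$), although the variance bound of [10, Theorem 3.5] is positive. This does not contradict that theorem. It shows that its convergence hypotheses are essential.

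### 3.2. Other discretization errors

**Theorem 3.3.** *Assume ($\mathbf H_{\mathcal E}$). For every $x>0$,*
$$\lim_{N\to\infty}\ \sup_{\mathbb T_N}\ \mathbb P\big(|Z_T|\le e^{-xN^{1/3}}\big)=\exp(-\kappa_dx^{3/2}).$$
*For every $x,\gamma>0$, the limit is attained along grids of mesh $O(N^{-1+\gamma})$.*

**Corollary 3.4.** *Let $d=1$ and assume ($\mathbf H_S$). Let $D\in\mathcal C^2([0,T]\times\mathbb R)$ be such that, a.s., $\partial_xD(t,S_t)$ never vanishes. The conclusions of Theorem 3.3 hold for each of*
$$\sum_i(S_{\tau_i}-S_{\tau_{i-1}})^2-\langle S\rangle_T,\qquad\int_0^TD(t,S_t)\,\mathrm dS_t-\sum_iD(\tau_{i-1},S_{\tau_{i-1}})(S_{\tau_i}-S_{\tau_{i-1}}).$$

### 3.3. The optimal grids

Set
$$m_\pm=\frac{\mathbb E(\chi-d)_\pm^2}{\mathbb E(\chi-d)_\pm},\qquad k=\pi f_d(d),\qquad\Lambda=\frac{d+2}{4d^2k^2}.$$
Since $(2uf_d(u))'=(d-u)f_d(u)$, we have $\mathbb E(\chi-d)_\pm=2df_d(d)$. Also $\operatorname{Var}\chi=2d$. Therefore
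$$k(m_++m_-)=\pi,\qquad\kappa_d=2/\sqrt{27\Lambda}.\tag{3.1}$$

For $y\in[-m_-,m_+]$ put
$$w(y)=\frac{k\sin\vartheta}{\cos\vartheta+ky\sin\vartheta},\qquad\vartheta=k\Big(y-\frac{m_+-m_-}2\Big)\in\Big[-\frac\pi2,\frac\pi2\Big].$$
Extend $w$ by $1/m_+$ on the right and by $-1/m_-$ on the left. By Lemma A.1, $w$ is non-decreasing and
$$yw(y)+k^{-1}\sqrt{w'(y)}\ge1\ \text{ on }\mathbb R,\quad\text{with equality on }[-m_-,m_+].\tag{3.2}$$
Let $v(y)=\int_0^yw$. On $(-m_-,m_+)$ let $\alpha=(d+2)/(2dk\sqrt{w'})$.

We describe the rule for $\mathcal E_{s,t}=|B_t-B_s|^2-d(t-s)$. Choose $\beta=\beta_0N^{-1/3}$ and a compact interval $J\subset(-m_-,m_+)$ with $0$ in its interior. If $z_i$ is the error at time $\tau_i<T$, set $y_i=z_i/(\beta r_i)$. For $i\le N-2$, let $\tau_{i+1}$ be the first time $t>\tau_i$, capped at $T$, at which
$$|B_t-B_{\tau_i}|^2=\begin{cases}\beta^2r_i\,\alpha(y_i)&\text{if }y_i\in J\quad(\text{a ball step}),\\ d(t-\tau_i)-\operatorname{sgn}(y_i)\,\beta^2r_i&\text{if }y_i\notin J\quad(\text{a push}).\end{cases}\tag{3.3}$$
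A completed push moves the error towards zero by exactly $\beta^2r_i$. The risk is that it is not completed before $T$.

The exponent has a simple heuristic explanation. To reach accuracy $e^{-L}$, the error must stay below the remaining time over $L$ successive scales. With $N/L$ observations per scale, each scale creates a relative error of order $\sqrt{L/N}$. Removing that error fails with a probability of the same order. The total risk is of order $L^{3/2}N^{-1/2}$.

## 4. Proofs of the main results

For any grid write
$$U_t=|B_t-B_{\varphi(t)}|^2,\qquad\bar Z_t=2\int_0^t(B_s-B_{\varphi(s)})\cdot\mathrm dB_s.$$
Then $\Delta_i\bar Z:=\bar Z_{\tau_i}-\bar Z_{\tau_{i-1}}=|B_{\tau_i}-B_{\tau_{i-1}}|^2-d(\tau_i-\tau_{i-1})$ and $\mathrm d\langle\bar Z\rangle=4U\,\mathrm dt$. Between observations $\mathrm dU=\mathrm d\bar Z+d\,\mathrm dt$, and each observation resets $U$ to zero.

Throughout, $L=xN^{1/3}$. In Sections 4.1 and 4.2 we take $T=1$ and study small perturbations of $\bar Z$.

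### 4.1. A bound valid for every grid

**Proposition 4.1.** *For each $N$ take any filtered space carrying $B$, any $N$-grid, and a process*
$$\tilde Z_t=\tilde Z_0+\bar Z_t+\sum_{i\ge1:\,\tau_i\le t}e_i.$$
*Suppose that $\tilde Z_0$ is $\mathcal F_0$-measurable, that $e_i$ is $\mathcal F_{\tau_i}$-measurable, and that $|e_i|\le N^{-2}r_i$. Then the events $E_N=\{|\tilde Z_1|\le e^{-L}\}$ satisfy*
$$\limsup_N\mathbb P(E_N)\le\exp(-\kappa_dx^{3/2}).$$

*Proof.* Put $t=1-e^{-s}$, $Y_s=e^s\tilde Z_t$ and $V_s=e^sU_t$. Between observations, $(Y,V)$ has generator
$$\mathcal G=y\partial_y+(u+d)\partial_u+2u(\partial_y+\partial_u)^2.$$
An observation resets $V$ to zero and moves $Y$ by at most $N^{-2}$. Let $n_s\le N$ count the observations in $(0,s]$.

*Step 1: on $E_N$, the process $(Y,V)$ is mostly near the origin.* Put $A=80+d$ and
$$\epsilon=(A+u)^{-1/2},\qquad\varrho=\epsilon y,\qquad\mu=\epsilon^2u\le1,\qquad\psi=\frac1{A+\varrho^2}.$$
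Direct differentiation gives
$$\mathcal G\varrho=\varrho-\tfrac12(u+d)\epsilon^2\varrho-2\mu\epsilon+\tfrac32\mu\epsilon^2\varrho,\qquad\Gamma:=4u\big((\partial_y+\partial_u)\varrho\big)^2=\mu(2-\epsilon\varrho)^2.$$
Hence $2\varrho\,\mathcal G\varrho\ge\varrho^2-4\mu\epsilon\varrho$ and $4\psi\Gamma\le32/A$. The inequality $4-8z+z^2\ge2-7z^2$ gives $\Gamma-4\mu\epsilon\varrho\ge2\mu-7\varrho^2/A$. Consequently
$$-\psi^{-2}\mathcal G\psi=2\varrho\,\mathcal G\varrho+\Gamma-4\varrho^2\psi\Gamma\ge\tfrac12\varrho^2+2\mu.$$
Thus $\mathcal G\psi\le-h\psi$ with $h=(\varrho^2/2+2\mu)\psi$. The function $h$ is bounded away from zero outside any neighbourhood of $(0,0)$.

An observation multiplies $\psi$ by at most $e^{N^{-2}}$. So $\psi(Y_s,V_s)\exp(\int_0^sh(Y,V)-n_sN^{-2})$ is a positive supermartingale, and
$$\mathbb E\Big[\psi(Y_L,V_L)\exp\int_0^Lh(Y_s,V_s)\,\mathrm ds\Big]\le e^{1/N}/A\le1.$$

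Given $\mathcal F_t$ with $t=1-e^{-L}$, the variable $e^L(\bar Z_1-\bar Z_t)$ is centered, with variance at most $4V_L+2d$. On $E_N$ its absolute value is at least $|Y_L|-2$. For $p\ge1$, Chebyshev's inequality gives $\mathbb P(E_N,\,|\varrho(Y_L,V_L)|\ge p)\le16/p^2$. Therefore, for every $H>0$,
$$\mathbb P\Big(E_N,\ \int_0^Lh(Y_s,V_s)\,\mathrm ds\ge H\Big)\le\frac{16}{p^2}+(A+p^2)e^{-H}.$$
It follows that, for each fixed neighbourhood $Q'$ of the origin and each $\eta>0$,
$$\mathbb P\Big(E_N,\ \int_0^L\mathbf 1_{(Y_s,V_s)\notin Q'}\,\mathrm ds\ge\eta L\Big)\to0.\tag{4.1}$$

*Step 2: a test function near the origin.* Fix $\beta_0>0$ and put $\beta=\beta_0N^{-1/3}$. We choose the remaining parameters in the following order. First $\eta$ is small, depending on $d$. Next $M$ is defined by $\eta M^2=(d+2)(\|w\|_\infty+2)$. Then $\delta$ is small, and finally $N$ is large. Set
$$\alpha_\eta=\frac{d+2}{2dk\sqrt{w'+k^2\eta^2}},\qquad g(y,u)=\frac{w'(y)}{d+2}\big(\alpha_\eta(y)-u\big)_+^2,$$
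$$\Phi(y,u)=\beta\,v\Big(\frac y\beta\Big)-\beta^3g\Big(\frac y\beta,\frac u{\beta^2}\Big)+\frac\eta\delta\Big(y^2-\frac{u^2}{d+2}\Big).$$
On $\{u\ge0\}$ the function $g$ has compact support and Lipschitz gradient, and $0\le g\le\Lambda$. Almost everywhere,
$$2u\,\partial_u^2g+d\,\partial_ug=w'\Big(2u-\frac{2d\,\alpha_\eta}{d+2}\Big)\mathbf 1_{u<\alpha_\eta}\le w'\Big(2u-\frac{2d\,\alpha_\eta}{d+2}\Big).$$

In the variables $\tilde y=y/\beta$ and $\tilde u=u/\beta^2$,
$$\mathcal G=\beta^{-2}(2\tilde u\partial_{\tilde u}^2+d\,\partial_{\tilde u})+4\beta^{-1}\tilde u\,\partial_{\tilde y}\partial_{\tilde u}+2\tilde u\partial_{\tilde y}^2+\tilde y\partial_{\tilde y}+\tilde u\partial_{\tilde u}.$$
Also $\mathcal G\big(y^2-\frac{u^2}{d+2}\big)=2y^2+2u-\frac{2u^2}{d+2}\ge0$ for $u\le2$. Since $\frac{2d}{d+2}w'\alpha_\eta\ge k^{-1}\sqrt{w'}-\eta$, inequality (3.2) yields
$$\mathcal G\Phi\ge\beta\Big[\tilde yw(\tilde y)+\frac{2d}{d+2}(w'\alpha_\eta)(\tilde y)\Big]-O(\beta^2)\ge(1-2\eta)\beta\quad\text{a.e. on }\{u\le2\}.\tag{4.2}$$
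This inequality may be used in Itô's formula. Indeed, mollify $\Phi$ using only non-negative shifts of $u$. Its second derivatives are bounded and the coefficients of $\mathcal G$ are Lipschitz, so (4.2) is preserved on $\{u\le1\}$ up to a vanishing error.

Define
$$Q=\{|y|<\delta,\ u<M\delta\},\qquad Q'=\{|y|\le\eta\delta,\ u\le\eta\delta\},\qquad\Psi=1-(1-\sqrt\eta)\Phi.$$
For small $\delta$ and large $N$, we have $M\delta\le1$ and $|\Psi-1|\le\eta$ on $\{|y|\le2\delta,\ u\le M\delta\}$. An observation made from the closure of $Q$ increases $\Psi$ by at most $\Lambda\beta^3+O(N^{-2})$. Put
$$\beta'=\frac{(1-\sqrt\eta)(1-2\eta)}{1+\eta}\,\beta,\qquad\lambda=\frac{\Lambda\beta^3}{1-2\eta}.$$
Then, started in $Q$, the process $\Psi(Y_s,V_s)e^{\beta's-\lambda n_s}$ is a supermartingale up to and including the exit from $Q$.

*Step 3: the price of leaving $Q$.* Let $s_1$ be the first entrance time of $(Y,V)$ into $Q'$. Let $s_j'$ be the first exit from $Q$ after $s_j$, and $s_{j+1}$ the next entrance into $Q'$. We claim that, on $\{s_j'<\infty\}$,
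$$\mathbb P(s_{j+1}<\infty\mid\text{past at }s_j')\ \sup_{Q'}\Psi\ \le\ \Psi(Y_{s_j'},V_{s_j'}).\tag{4.3}$$
For large $N$ we have $\sup_{Q'}\Psi\le1+C\eta\delta$, where $C$ depends only on $d$.

Suppose first that $|Y_{s_j'}|<\delta$, so that $V_{s_j'}=M\delta$. The choice of $M$ gives $\Phi\le-\delta$ at that point, and (4.3) follows for small $\eta$.

Otherwise $\delta\le\pm Y_{s_j'}\le\delta+N^{-2}$ for one of the signs, and $V_{s_j'}\le M\delta$. Since $-1/m_-\le w\le1/m_+$,
$$\Psi(Y_{s_j'},V_{s_j'})\ge1-(1-\sqrt\eta)\,\delta/m_\pm-2\eta\delta.$$
Let $r=e^{-s_j'}$ be the remaining time. The later perturbations total at most $r/N\le\eta\delta r$. A return to $Q'$ therefore requires $\bar Z$ to move by $\mp(1-2\eta)\delta r$ before time $1$. By Lemma A.3, scaling and Lemma A.2, the conditional probability that this does not happen is at least
$$\mathbb P\big(H_{\pm(1-2\eta),M}>1/\delta\big)\ge(1-3\eta)\,\delta/m_\pm$$
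for small $\delta$, where $H_{z,u}$ is the hitting time defined in Appendix A. The left side of (4.3) is thus at most $1-(1-3\eta)\delta/m_\pm+C\eta\delta$. Since $\sqrt\eta$ dominates $\eta$, this proves (4.3).

*Step 4: conclusion.* Let $\mathsf C_s$ be the length of $[0,s]\cap\bigcup_j[s_j,s_j']$. Put
$$s^*=\inf\{s:\mathsf C_s\ge(1-\eta)L\},\qquad\mathcal M_s=\Psi(Y_s,V_s)e^{\beta'\mathsf C_s-\lambda n_s},\qquad\mathcal M_\infty=0.$$
By Step 2 and (4.3), the sequence $(\mathcal M_{s_j\wedge s^*})_{j\ge1}$ is a non-negative supermartingale. Its first term is at most $1+\eta$. The paths are càdlàg, so $s_j\to\infty$. Fatou's lemma gives
$$\mathbb P(s^*<\infty)\le\frac{1+\eta}{1-\eta}\exp\big(-(1-\eta)\beta'L+\lambda N\big).$$
Outside the intervals $[s_j,s_j']$ the process is outside $Q'$. So (4.1) gives $\mathbb P(E_N,\,s^*=\infty)\to0$. Letting $N\to\infty$ and then $\eta\to0$, we obtain
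$$\limsup_N\mathbb P(E_N)\le\exp(-\beta_0x+\Lambda\beta_0^3).$$
Take $\beta_0=\sqrt{x/(3\Lambda)}$ and use (3.1). ∎

### 4.2. Attaining the bound

**Proposition 4.2.** *Run rule (3.3) with $z_0=0$ and $z_i=z_{i-1}+\Delta_i\bar Z+e_i$, where the $e_i$ are arbitrary $\mathcal F_{\tau_i}$-measurable variables with $|e_i|\le N^{-2}r_{i-1}$. For all $x,\varepsilon>0$ there are $\beta_0$ and $J$, depending only on $(d,x,\varepsilon)$, such that*
$$\liminf_N\mathbb P(|z_N|\le e^{-L})\ge\exp(-\kappa_dx^{3/2})-\varepsilon.$$

*Proof.* Fix $\beta_0$ with $3\Lambda\beta_0^2>x$, and a small $\eta\in(0,1/2)$. Choose $J$ so that $|yw'(y)|\le\eta^2$ outside $J$, with $w\ge(1-\eta)/m_+$ to its right and $w\le-(1-\eta)/m_-$ to its left. Implied constants may depend on $d,\beta_0,\eta$ and $J$.

Let $\theta_i=(\tau_{i+1}-\tau_i)/r_i$. Say that step $i$ *fails* if $\theta_i>1-\eta$, and let $q_i$ be the probability of this event given $\mathcal F_{\tau_i}$. Let $\hat{\mathbb P}$ have density $\prod_{i\le N-2}(1-q_i)^{-1}$ on the event that none of the steps $0,\dots,N-2$ fails, and density zero elsewhere. Under $\hat{\mathbb P}$, each step has its original conditional law, further conditioned on not failing. Write $\hat{\mathbb E}_i$ for expectation given $\mathcal F_{\tau_i}$, and put $\mathsf s_i=-\log r_i$.

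*Step 1: ball steps.* Here $\theta_i=\beta^2\alpha\zeta$, where $\alpha=\alpha(y_i)$ and, before conditioning, $\zeta$ is distributed as the Brownian exit time from the unit ball. This time has exponential tails, with $\mathbb E\zeta=1/d$ and $\mathbb E(1-d\zeta)^2=2/(d+2)$. Hence $q_i$ is exponentially small in $\beta^{-2}$. When the step does not fail,
$$y_{i+1}=\frac{y_i+\beta\alpha(1-d\zeta)+O(\beta^5)}{1-\theta_i}=y_i+\beta\alpha(1-d\zeta)+\beta^2\alpha\zeta y_i+O\big(\beta^3(1+\zeta)^2\big).$$
For $F\in\mathcal C^2$ with $F''$ Lipschitz, Taylor's formula gives
$$\hat{\mathbb E}_i[F(y_{i+1})-F(y_i)]=\beta^2\mathcal AF(y_i)+O(\beta^3),\qquad\mathcal AF=\frac{\alpha y}dF'+\frac{\alpha^2}{d+2}F''.\tag{4.4}$$
Similarly, $\hat{\mathbb E}_i[\mathsf s_{i+1}-\mathsf s_i]=\beta^2\alpha/d+O(\beta^3)$.

On $J$ we have $\alpha^2w'/(d+2)=\Lambda$. The equality in (3.2) and its derivative read
$$\frac\alpha d\,yw=\frac\alpha d-2\Lambda,\qquad w+yw'=-\frac{d\,\alpha}{d+2}\,w''.$$
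Therefore $\phi_1=yw$ and $\phi_2=yw-v$ satisfy
$$\mathcal A\phi_1=2\Lambda,\qquad\mathcal A\phi_2=3\Lambda-\alpha/d\qquad\text{on }J.\tag{4.5}$$
The function $\phi_1$ is Lipschitz and bounded below. The function $\phi_2$ is bounded, and $\phi_2'=yw'$.

*Step 2: pushes.* Put $R=\beta^{-2/3}$. Suppose that $y_i\notin J$ and $0<\pm y_i\le R$. Before capping and conditioning, $\theta_i$ is distributed as $\beta^2H_{\pm1,0}$. Lemma A.2 gives
$$q_i=\frac{(1+o(1))\beta^2}{(1-\eta)m_\pm},\qquad\hat{\mathbb E}_i\theta_i=O\big(\beta^2\log(1/\beta)\big).\tag{4.6}$$
Moreover $y_{i+1}=(y_i\mp\beta+O(\beta^5))/(1-\theta_i)$, with $1-\theta_i\ge\eta$ and $R\,\hat{\mathbb E}_i\theta_i=o(\beta)$. Since $\pm\phi_1'(y_i)\ge(1-\eta)/m_\pm$, we obtain for large $N$
$$\hat{\mathbb E}_iy_{i+1}^2\le y_i^2,\qquad\hat{\mathbb E}_i[\phi_1(y_{i+1})-\phi_1(y_i)]\le-\big((1-\eta)^2-o(1)\big)\frac{q_i}\beta.\tag{4.7}$$
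Division by $1-\theta_i$ can only increase $\phi_2$. Hence, pathwise,
$$\phi_2(y_{i+1})-\phi_2(y_i)\ge-2\eta^2\beta.\tag{4.8}$$

*Step 3: total risk.* Let $\nu$ be the first index with $|y_i|>R$, capped at $N-1$. By (4.4) and (4.7), $\hat{\mathbb E}y_\nu^2=O(N\beta^2)=O(1/\beta)$. Thus
$$\hat{\mathbb P}(|y_\nu|>R)=O(\beta^{1/3}).$$
Now sum the expected increments of $\phi_1$ up to $\nu$ and multiply by $\beta$. Since $\phi_1$ is bounded below, (4.4), (4.5) and (4.7) give
$$\hat{\mathbb E}\sum_{i<\nu}q_i\le\frac{2\Lambda\beta_0^3}{(1-\eta)^2}+o(1).\tag{4.9}$$
Let $\Pi$ be the number of pushes before $\nu$. By (4.6) and (4.9), $\beta^2\hat{\mathbb E}\Pi\le C_0$ for large $N$, where $C_0$ depends only on $d$ and $\beta_0$. Hence $\hat{\mathbb P}(\beta^2\Pi>1/\eta)\le C_0\eta$.

*Step 4: number of scales.* Consider the increments of $\mathsf s_i+\phi_2(y_i)$ before $\nu$. On ball steps they have conditional mean $3\Lambda\beta^2+O(\beta^3)$ and conditional variance $O(\beta^2)$. The sum of their centered parts therefore has variance $O(1/\beta)$. On pushes the increments are at least $-2\eta^2\beta$, by (4.8). So the event
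$$G=\big\{\nu=N-1,\ \ |y_{N-1}|\le R,\ \ \beta\,\mathsf s_{N-1}\ge3\Lambda\beta_0^3-3\eta\big\}$$
satisfies $\hat{\mathbb P}(G)\ge1-C_0\eta-o(1)$. Since all $q_i=O(\beta^2)$, Jensen's inequality and (4.9) yield
$$\mathbb P(G)\ge\hat{\mathbb E}\Big[\mathbf 1_G\prod_{i<\nu}(1-q_i)\Big]\ge\exp\Big(-\frac{2\Lambda\beta_0^3}{(1-\eta)^2}\Big)-C_0\eta-o(1).$$

On $G$ we have $|z_{N-1}|\le r_{N-1}$. The last increment of $\bar Z$ has conditional law $r_{N-1}(\chi-d)$. Hence $|z_N|\le Nr_{N-1}$ on $G$, outside an event of vanishing probability. If $\eta$ is so small that $3\Lambda\beta_0^2-3\eta/\beta_0>x$, this gives $|z_N|\le e^{-L}$ for large $N$.

Finally let $\eta\to0$ and $\beta_0\downarrow\sqrt{x/(3\Lambda)}$. Then $2\Lambda\beta_0^3\to\kappa_dx^{3/2}$, by (3.1). ∎

### 4.3. Proof of Theorem 3.3

We write "w.h.p." for "outside an event of probability tending to zero".

*Step 1: freezing the coefficient.* Take any sequence of $N$-grids. Let $T_0\ge T-N^{-100}$ be a stopping time belonging to the grid. For $\tau_{i-1}\ge T_0$ define
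$$e_i=\mathcal E_{\tau_{i-1},\tau_i}/a_{T_0}-\Delta_i\bar Z.$$
Then w.h.p., for all $j$ and all such $i$,
$$\sup_{t\in[\tau_j,T]}|B_t-B_{\tau_j}|^2\le Nr_j,\qquad|e_i|\le N^{-30}r_{i-1}.\tag{4.10}$$
The first bound follows from the strong Markov property, Gaussian tails and a union bound. Given it, ($\mathbf H_{\mathcal E}$)-1 with $\iota=1/10$ yields $|a_{T_0}e_i|\le KN^{-40}(N+d+1)r_{i-1}$. This proves the second.

*Step 2: no grid does better.* Let $E_N=\{|Z_T|\le e^{-L}\}$. Let $\varphi_0=\varphi(T-N^{-100})$, and let $T_0$ be the next observation time.

On $\{T-T_0\le N^{-400}\}$, condition ($\mathbf H_{\mathcal E}$)-1 gives
$$Z_T=Z_{\varphi_0}+\mathcal E_{\varphi_0,T}+O_{\mathbb P}(N^{-160}).$$
Condition ($\mathbf H_{\mathcal E}$)-2 with $h_N=N^{-100}$ then shows that $\mathbb P(E_N,\ T-T_0\le N^{-400})\to0$.

Fix $0<x''<x'<x$ and put $L'=x'N^{1/3}$. Call an index $i$ *long* if $\tau_{i-1}\ge T_0$, $r_{i-1}\ge e^{-L'}$ and $r_i<N^{-20}r_{i-1}$. If $i$ is long and (4.10) holds, then
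$$Z_T/a_{T_0}=Z_{\tau_{i-1}}/a_{T_0}+|B_T-B_{\tau_{i-1}}|^2-d\,r_{i-1}+O(N^{-9}r_{i-1}).$$
On $E_N\cap\{|a_{T_0}|\ge1/N\}$ the left side is also $O(N^{-9}r_{i-1})$. So the conditionally chi-square variable $|B_T-B_{\tau_{i-1}}|^2/r_{i-1}$ lies in an $\mathcal F_{\tau_{i-1}}$-measurable interval of length $O(N^{-9})$. This has probability $O(N^{-9/2})$. Summing over $i$, we see that w.h.p. on $E_N$ there is no long index.

Replace $e_i$ by $\tilde e_i=e_i\mathbf 1\{|e_i|\le N^{-2}r_i\}$. If (4.10) holds and no index is long, only terms with $r_{i-1}<e^{-L'}$ change, by at most $N^{-29}e^{-L'}$ in total. Thus w.h.p. on $E_N$,
$$\Big|Z_{T_0}/a_{T_0}+\sum_{\tau_{i-1}\ge T_0}(\Delta_i\bar Z+\tilde e_i)\Big|\le e^{-L'}\le(T-T_0)\,e^{-x''N^{1/3}}.$$
On $\{T_0<T\}$, rescale $[T_0,T]$ to $[0,1]$ and apply Proposition 4.1. This gives $\limsup\mathbb P(E_N)\le\exp(-\kappa_d(x'')^{3/2})$. Let $x''\uparrow x$. The sequence of grids was arbitrary, so the upper bound in the theorem follows.

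*Step 3: approaching the horizon with zero error.* Fix $\gamma\in(0,1/10)$, and put
$$n=\lceil N^{1-\gamma}\rceil,\qquad m=\lceil N^{1-5\gamma}\rceil,\qquad\iota=\gamma/4.$$
A *round* starts at an observation time $T-r$ at which $Z=0$. Put $r'=N^{-\gamma}r$. We take $n$ equal steps up to $T-2r'$, and then steps of length $r'/m$. The round ends, with an observation, at the first zero of $Z$ in $[T-2r',T-r']$. If there is no such zero, we abandon the construction and cover $[T-r',T]$ by $n$ equal steps.

We claim that a round succeeds w.h.p. By (2.1) and Lenglart's inequality,
$$Z_{T-2r'}=O_{\mathbb P}(rn^{-1/2+\iota})=o_{\mathbb P}(r'/\sqrt m).$$
Continue the second part for all $m$ steps. Its remainders in (2.1) total at most
$$Km(r'/m)^{3/2-\iota}=o_{\mathbb P}(r'/\sqrt m).$$
Freezing $a$ at time $T-2r'$ also changes the partial sums by $o_{\mathbb P}(r'/\sqrt m)$, by continuity of $a$ and Lenglart's inequality. Uniformly in $j\le m$, we therefore have
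$$\frac{\sqrt m}{r'\,a_{T-2r'}}\,Z_{T-2r'+jr'/m}=\frac1{\sqrt m}\sum_{l\le j}(\chi_l-d)+o_{\mathbb P}(1),$$
where the $\chi_l$ are independent copies of $\chi$. By Donsker's theorem these values take both signs w.h.p. Since $Z$ is continuous, the claim follows.

After $\lceil101/\gamma\rceil$ rounds we reach, w.h.p., an observation time $T_0$ with
$$Z_{T_0}=0,\qquad0<T-T_0\le N^{-100}.$$
This uses $O(N^{1-\gamma})$ observations, with a deterministic bound. Whatever is done afterwards, the mesh of the whole grid is $O(N^{-1+4\gamma})$.

*Step 4: completing the grid.* On $[T_0,T]$, rescaled to $[0,1]$, run rule (3.3) with a deterministic budget $N'=N-O(N^{1-\gamma})$. Use the perturbations $e_i\mathbf 1\{|e_i|\le N^{-2}r_{i-1}\}$, divided by $T-T_0$. By (4.10), w.h.p. no truncation occurs, and then $Z_T=a_{T_0}(T-T_0)z_{N'}$.

Apply Proposition 4.2 with any $x'>x$. It gives
$$\liminf_N\mathbb P(|Z_T|\le e^{-L})\ge\exp(-\kappa_d(x')^{3/2})-\varepsilon.$$
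A diagonal choice of $x'\downarrow x$ and $\varepsilon\downarrow0$ attains the limit. Since $\gamma$ can be arbitrarily small, the theorem is proved. ∎

### 4.4. Proofs of Theorem 3.1 and of the corollaries

*Verification of ($\mathbf H_{\mathcal E}$)-1.* The three errors correspond to the following fields.

| Error | $\mathcal E_{s,t}$ | $a_s$ |
|---|---|---|
| $-\mathbb U'(\xi^\star)$ | $\omega_s\ell_s\big(\lvert\sigma_s^{-1}(S_t-S_s)\rvert^2-d(t-s)\big)$ | $\omega_s\ell_s$ |
| Realized variance | $(S_t-S_s)^2-\int_s^t\sigma_u^2\,\mathrm du$ | $\sigma_s^2$ |
| Riemann sum | $\int_s^t(D(u,S_u)-D(s,S_s))\,\mathrm dS_u$ | $\frac12\partial_xD(s,S_s)\sigma_s^2$ |

The first row uses $\partial_\xi\log\det c=d\,\ell$ and $\partial_\xi c^{-1}=-\ell c^{-1}$ at $\xi^\star$.

We use Kolmogorov's criterion for iterated integrals [4, Theorem 3.1]. It states that if a process has increments $O((t-s)^{1/2})$ and iterated integrals $O(t-s)$ in every $L^p$, then the same bounds hold pathwise, with any smaller exponents and a random constant. Apply it to the Itô process $(\sigma_t,B_t)$, stopped so that its coefficients are bounded. For each $\iota>0$ we get
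$$|S_t-S_s-\sigma_s(B_t-B_s)|\le K(t-s)^{1-\iota}.\tag{4.11}$$
This gives (2.1) for the first two rows.

For the third, apply Itô's formula to $\int_0^{S_t}D(t,y)\,\mathrm dy$, followed by Taylor's formula. We obtain, pathwise and uniformly,
$$\mathcal E_{s,t}=\tfrac12\partial_xD(s,S_s)\Big[(S_t-S_s)^2-\int_s^t\sigma_u^2\,\mathrm du\Big]+O\big((t-s)^{3/2-\iota}\big),\tag{4.12}$$
which reduces this case to the second. The remaining Hölder bounds follow from ($\mathbf H_\ell$) and from the Hölder continuity of $S$ and $\int D\,\mathrm dS$.

*Verification of ($\mathbf H_{\mathcal E}$)-2.* Put $h=h_n$ and $G_n=(S_T-S_{T-h})/\sqrt h$. In each case
$$\mathcal E_{s_n,T}-z_n=h\,\tilde a_n\big(|A_nG_n+p_n|^2-z_n'\big)+o_{\mathbb P}(h),$$
where the coefficients are $\mathcal F_{T-h}$-measurable, and $\tilde a_n^{\pm1}$ and $A_n^{\pm1}$ are tight. This is immediate for the first two rows. For the third, split the integral at $T-h$, use (4.12) and complete the square.

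By (4.11), $G_n=\sigma_{T-h}G_n'+o_{\mathbb P}(1)$, with $G_n'$ standard Gaussian and independent of $\mathcal F_{T-h}$. The event in ($\mathbf H_{\mathcal E}$)-2 thus forces $A_n\sigma_{T-h}G_n'$ to lie within $o_{\mathbb P}(1)$ of an $\mathcal F_{T-h}$-measurable sphere, possibly reduced to a point. Its probability tends to zero. Indeed, the Gaussian measure of an $\varepsilon$-neighbourhood of a sphere tends to zero with $\varepsilon$, uniformly over spheres and over compact sets of non-degenerate covariances.

Theorem 3.3 therefore applies to all three rows. This proves Corollary 3.4.

*Proof of Theorem 3.1.* Here $Z_T=-\mathbb U'(\xi^\star)$. There is an a.s. finite $K$, independent of the grid, such that $\sup_\Xi|\mathbb U''|\le KN$. If $|\xi^N-\xi^\star|\le e^{-L}$ and $N$ is large, then $\xi^N$ is interior, so $\mathbb U'(\xi^N)=0$ and $|Z_T|\le KNe^{-L}$. The upper bound follows from Theorem 3.3 and the continuity of its limit in $x$.

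Conversely, take the grids of Theorem 3.3 for some $x'>x$. Choose $\gamma$ so small that they are $\rho$-admissible and satisfy ($\mathbf H_{\mathcal T}$). Under that assumption, [10, Theorem 3.1, (4.12) and Lemma 2.1] give the convergences in probability
$$\xi^N\to\xi^\star,\qquad\int_0^1\mathbb U''\big(\xi^\star+u(\xi^N-\xi^\star)\big)\,\mathrm du\to\mathcal H_T=\int_0^T\operatorname{Tr}\big[(c_t^{-1}\partial_\xi c_t)^2(\xi^\star)\big]\omega_t\,\mathrm dt.$$
In our setting $\mathcal H_T=d\int_0^T\ell_t^2\omega_t\,\mathrm dt>0$. Hence $|\xi^N-\xi^\star|\le2|Z_T|/\mathcal H_T$ w.h.p. A diagonal choice of $x'\downarrow x$ finishes the proof. ∎

*Proof of Corollary 3.2.* Suppose that $l_N\ge2xN^{1/3}$ along a subsequence, for some $x>0$. Tightness would give $\mathbb P(|\xi^N-\xi^\star|\le e^{-xN^{1/3}})\to1$ along it, contradicting Theorem 3.1.

If $l_N=o(N^{1/3})$, use the grids constructed above for $x=1/j$, with the same $\gamma$ for all $j$. Let $j=j(N)$ increase so slowly that the success probabilities tend to one and $N^{1/3}/j(N)-l_N\to\infty$. The mesh bound does not depend on $j$, so admissibility is preserved. ∎

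## Appendix A: Technical results

**Lemma A.1.** *The function $w$ is well defined and of class $\mathcal C^2$, with $w''$ Lipschitz. It satisfies $w'>0$ on $(-m_-,m_+)$, and (3.2) holds.*

*Proof.* The denominator $\Delta(y)=\cos\vartheta+ky\sin\vartheta$ has derivative $k^2y\cos\vartheta$. Its minimum on $[-m_-,m_+]$ is therefore $\Delta(0)$, which is positive because $0$ is an interior point. On this interval,
$$w'=k^2\cos^2\vartheta/\Delta^2,\qquad1-yw=\cos\vartheta/\Delta.$$
This gives the equality in (3.2). At the endpoints, $w=\pm1/m_\pm$ and $w'$ vanishes to second order, which gives the regularity. Outside the interval, $yw\ge1$. ∎

Let $X$ be a squared Bessel process of dimension $d$ started at $u\ge0$. For $z\ne0$ define
$$H_{z,u}=\inf\{t\ge0:\ z+X_t-u-d\cdot t=0\}.$$
By scaling, $H_{\delta z,\delta u}$ has the law of $\delta H_{z,u}$. The next lemma is the critical case of the square root boundary problem. We follow the method of [2], and give the proof because the constant matters.

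**Lemma A.2.** *If $\pm z>0$, then $t\,\mathbb P(H_{z,u}>t)\to|z|/m_\pm$ as $t\to\infty$.*

*Proof.* Put $t_0=(u-z)/d$, so that the process in the definition equals $X_t-d(t+t_0)$. Choose $t_1>0$ with $2(t_1+t_0)>t_1$. In the time variable $s=\log\frac{t+t_0}{t_1+t_0}\ge0$, the process $X_t/(t+t_0)$ has generator $2y\partial_y^2+(d-y)\partial_y$. It is reversible for the law $\mu$ of $\chi$.

Let $P_s$ be its semigroup killed at $d$, acting on $(d,\infty)$ if $z>0$ and on $[0,d)$ if $z<0$. Scalar products are taken in $L^2(\mu)$ on that interval. For $h(y)=|y-d|$, optional stopping gives $P_sh=e^{-s}h$. Thus $F\mapsto e^sP_s(hF)/h$ is an irreducible conservative Markov semigroup, symmetric for the finite measure $h^2\mu$. By the spectral theorem it converges strongly to the projection on constants. Taking $F=1/h$, we obtain
$$e^sP_s1\to\frac{\langle h,1\rangle}{\langle h,h\rangle}\,h=\frac h{m_\pm}\quad\text{in }L^2(\mu).$$

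The law of $X_{t_1}/(t_1+t_0)$ on $\{H_{z,u}>t_1\}$ has a density $p\in L^2(\mu)$. Indeed, it is dominated by the law of the squared norm of a Gaussian vector with covariance $\frac{t_1}{t_1+t_0}\mathrm{Id}<2\,\mathrm{Id}$. Optional stopping gives $(t_1+t_0)\langle p,h\rangle=|z|$. Hence
$$(t+t_0)\,\mathbb P(H_{z,u}>t)=(t_1+t_0)\langle p,e^sP_s1\rangle\to|z|/m_\pm.\qquad∎$$

The last lemma says that the fastest way to move the error to a prescribed level is to make no observation.

**Lemma A.3.** *Take any $N$-grid on $[0,1]$, a stopping time $\tau$, and constants $z\ne0$ and $u\ge0$. Put $r=1-\tau$. On $\{r>0,\ U_\tau\le ur\}$,*
$$\mathbb P\big(zr+\bar Z_t-\bar Z_\tau\ne0\ \text{ for all }t\in[\tau,1]\ \big|\ \mathcal F_\tau\big)\ge\mathbb P(H_{z,u}>1).$$

*Proof.* After shifting and scaling we may take $\tau=0$, $r=1$ and $U_0\le u$. Extend $B$ beyond time $1$, with no further observations. The clock $4\int_0^tU$ is strictly increasing and unbounded. Let $t(p)$ be its inverse. Then $W_p=\bar Z_{t(p)}$ is a Brownian motion independent of $\mathcal F_0$. The zero set of $U$ has measure zero, so $\tilde U_p=U_{t(p)}$ satisfies
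$$t(p)=\int_0^p\frac{\mathrm dq}{4\tilde U_q},\qquad\tilde U_p=U_0+W_p+\frac d4\int_0^p\frac{\mathrm dq}{\tilde U_q}-\mathsf R_p,$$
where the non-decreasing process $\mathsf R$ collects the resets.

The same time change applied to $X$ produces a non-negative weak solution of
$$U^*_p=u+W_p+\frac d4\int_0^p\frac{\mathrm dq}{U^*_q}.$$
The drift is decreasing, so non-negative solutions are pathwise unique. By the Yamada–Watanabe theorem we may construct $U^*$ from our $W$.

The difference $\tilde U-U^*$ starts non-positive and is absolutely continuous apart from downward jumps. Its derivative is non-positive almost everywhere on the set where it is positive. Hence $\tilde U\le U^*$, and
$$t(p)\ge t^*(p):=\int_0^p\frac{\mathrm dq}{4U^*_q}.$$
Evaluate this inequality at the first time $W$ hits $-z$. The left side becomes the hitting time of $-z$ by $\bar Z$. The right side is a functional of $W$ with the law of $H_{z,u}$. ∎
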